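\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bs}{\boldsymbol}
\def\tto{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
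\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Accelerating Dykstra's algorithm with averaged alternating\\ modified reflections: a two-thirds law\\ for maximally monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dykstra's algorithm and the averaged alternating modified reflections (AAMR) algorithm both compute the resolvent of the sum of two maximally monotone operators, at the same cost per iteration. We compare them problem by problem, with no regularity assumption on the operators. Whenever Dykstra's algorithm halves the distance to its fixed point set in $N$ iterations, AAMR with a suitable constant parameter does so in $O(N^{2/3})$ iterations. Up to a logarithm, the same holds when the convergence is sublinear. We find the exact worst-case dependence on the parameter, and we prove that no stationary method that stores one vector and evaluates each resolvent once per iteration has a smaller exponent. With one more vector, the exponent drops to $1/2$. As a consequence, the optimally tuned Douglas--Rachford algorithm has complexity $\Theta(\kappa^{2/3})$ in the condition number when one operator is cocoercive and only the sum is strongly monotone.
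\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was proposed by Arag\'on Artacho and Campoy for projecting onto an intersection of convex sets~\cite{AC18}, and later extended by them to monotone operators~\cite{AC19}. Let $A,B:\Hi\tto\Hi$ be maximally monotone operators on a real Hilbert space, and let $q\in\ran(\Id+A+B)$. The problem is to
\begin{equation}\label{eq:problem}
\text{find } p=J_{A+B}(q),
\end{equation}
using only the resolvents of the summands. Given $\lambda,\beta\in{]0,1[}$, set $\gamma:=2(1-\beta)$, $A_{-q}:=A(\cdot+q)$ and $B_{-q}:=B(\cdot+q)$. The iteration reads
\begin{equation}\label{eq:AAMR}
x_{n+1}:=(1-\lambda)x_n+\lambda(2\beta J_{\gamma B_{-q}}-\Id)(2\beta J_{\gamma A_{-q}}-\Id)(x_n),
\end{equation}
and its \emph{shadows} $J_{\gamma A}(q+x_n)$ converge strongly to $p$, see~\cite[Theorem~3.1]{AC19}.

The classical method for~\eqref{eq:problem} is \emph{Dykstra's algorithm}, which Bauschke and Combettes~\cite{BC08} carried over to monotone operators. Once its redundant variables are eliminated, it becomes
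\begin{equation}\label{eq:Dykstra}
u_{k+1}:=S(u_k),\qquad S(u):=u-J_A(q+u)+J_B\big(J_A(q+u)-u\big),
\end{equation}
with shadows $J_A(q+u_k)$. Since $S=(J_{B_{-q}}-\Id)(J_{A_{-q}}-\Id)$, this is the boundary case $\lambda=1$, $\beta=1/2$ of~\eqref{eq:AAMR}. The interest of AAMR therefore rests on what is gained by moving $\beta$.

For two subspaces of a Euclidean space, the answer is given in~\cite[Theorem~3.2]{ACrate}. If $\theta_F$ is their Friedrichs angle, the best rate of AAMR is $(1-\sin\theta_F)/(1+\sin\theta_F)$, against $\cos^2\theta_F$ for Dykstra's algorithm. Thus, $N$ iterations are replaced by about $\sqrt N$. A similar law for ADMM on a quadratic consensus problem was obtained in~\cite{FB17}. Both results come from computing eigenvalues. For nonlinear problems, the experiments in~\cite{BBK18} and~\cite[Section~4.2]{AC19} indicate that the choice of $\beta$ matters a great deal, but the linear rate available in~\cite{DP18} needs a Lipschitz continuous operator, which rules out a pair of normal cones. Improved sublinear rates have been obtained by changing the algorithm, through momentum in the case of subdifferentials~\cite{CP15} or through variable step sizes~\cite{M18}. Those are bounds over a whole class of problems, and they do not compare two methods on a given one.

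Our aim is to make this comparison for arbitrary maximally monotone operators. Put
\begin{equation}\label{eq:tau}
K:=\frac{\beta}{2(1-\beta)}\qquad\text{and}\qquad \tau(K,N):=K+\frac NK+\sqrt{KN}.
\end{equation}
Suppose that $N$ iterations of Dykstra's algorithm halve the distance to its fixed point set, from every starting point. We prove the following.
\begin{itemize}
\item For all $\beta\in[1/2,1[$, AAMR halves the distance to its own fixed point set in $O(\tau(K,N))$ iterations, with a constant that only depends on $\lambda$. For $K=N^{1/3}$, this is $O(N^{2/3})$. There are also local and sublinear versions, the latter of which applies to every problem~\eqref{eq:problem} in finite dimensions (Theorem~\ref{th:main}).
\item For each $N\geq16$, a single pair of linear relations attains the order $\tau(K,N)$ for all these values of $\beta$. On that pair, every stationary method that stores one vector and evaluates each resolvent once per iteration needs at least $N^{2/3}/40$ iterations (Theorem~\ref{th:lower}). Hence the square root law of the subspace case fails for monotone operators, and AAMR is optimal in its class up to a constant.
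\item If AAMR is periodically restarted from the mean of its iterates, $O(\sqrt N)$ iterations suffice (Theorem~\ref{th:restart}).
\end{itemize}

By duality, the same two-thirds law relates the Douglas--Rachford algorithm~\cite{LM79} to the forward--backward algorithm. When one operator is cocoercive and one of the two is strongly monotone, the tuned Douglas--Rachford algorithm is known to need of the order of $\sqrt\kappa$ iterations, where $\kappa$ is the condition number~\cite{G17,RTBG20}. We show that the order is $\kappa^{2/3}$ if strong monotonicity is only assumed for the sum (Corollary~\ref{cor:DR}).

The upper bound comes from showing that each AAMR step reproduces about $2\lambda K$ steps of Dykstra's algorithm. To see this, the point of $\gra B$ computed in one iteration has to be paired with points of $\gra A$ computed in \emph{later} iterations. The way we then accumulate errors is modelled on B\'enilan's integral solutions~\cite{B72} and Kobayashi's estimates~\cite{K75} for nonlinear semigroups.

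Section~\ref{sec:prelim} fixes the notation and collects the basic inequalities. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:other} deals with finite sums and with the Douglas--Rachford algorithm.

\section{Preliminaries}\label{sec:prelim}

We follow the terminology of~\cite{BC11}. The \emph{resolvent} and the \emph{reflected resolvent} of an operator $A$ are $J_A:=(\Id+A)^{-1}$ and $R_A:=2J_A-\Id$. We write $\Ball(x,R)$ for the closed ball, with $\Ball(x,+\infty):=\Hi$.

\begin{fact}\label{fact:resolvent}
An operator $A$ is maximally monotone if and only if $J_A$ is firmly nonexpansive and has full domain. In this case, $\Id-J_A$ is firmly nonexpansive and $R_A$ is nonexpansive. The fixed point set of a nonexpansive mapping on $\Hi$ is closed and convex.
\end{fact}
\begin{proof}
See~\cite[Chapters~4 and~23]{BC11}.
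\end{proof}

\begin{definition}
Given $\epsilon\geq0$, the \emph{$\epsilon$-enlargement} of a monotone operator $A$ is defined by
\[
A^{[\epsilon]}(a):=\{v\in\Hi : \langle a'-a,v'-v\rangle\geq-\epsilon,\ \forall (a',v')\in\gra A\}.
\]
\end{definition}

\begin{fact}[Transportation formula]\label{fact:transport}
Let $A$ be monotone, and let $(\bar a,\bar v)=\sum_it_i(a_i,v_i)$ be a convex combination of points of $\gra A$. Then $\bar v\in A^{[\epsilon]}(\bar a)$, where
\[
\epsilon:=\sum_it_i\langle a_i-\bar a,v_i-\bar v\rangle=\sum_{i<l}t_it_l\langle a_i-a_l,v_i-v_l\rangle\geq0.
\]
\end{fact}
\begin{proof}
Average the inequalities $\langle a'-a_i,v'-v_i\rangle\geq0$; see~\cite{BSS99}.
\end{proof}

Speed will be measured as follows.

\begin{definition}
A mapping $F:\Hi\to\Hi$ with $\Fix F\neq\emptyset$ \emph{halves in $n$ steps} on $\Omega\subseteq\Hi$ if
\[
\dist(F^n(x),\Fix F)\leq\tfrac12\dist(x,\Fix F),\quad\text{for all }x\in\Omega.
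\]
\end{definition}

If $F$ is nonexpansive, the distance to $\Fix F$ is nonincreasing along orbits and the balls centered at fixed points are invariant. Halving on such a ball thus amounts to uniform linear decrease of that distance.

It is shown in~\cite{AC19} that AAMR is a Douglas--Rachford iteration for strengthened operators. In order to cover the two parallel variants of that paper as well, we let the strengthening be shared unevenly, as in~\cite{DP18}.

\begin{definition}\label{def:T}
Given $K>0$, $\eta\in[0,1]$ and $\lambda\in{]0,1]}$, we set
\[
\widetilde A:=\tfrac1K\big(A+\eta(\Id-q)\big),\quad \widetilde B:=\tfrac1K\big(B+(1-\eta)(\Id-q)\big),\quad T:=(1-\lambda)\Id+\lambda R_{\widetilde B}R_{\widetilde A}.
\]
\end{definition}

\begin{example}[The AAMR operator]\label{ex:AAMR}
By the definition of the resolvent,
\[
J_{\widetilde A}(y)-q=J_{\frac1{K+\eta}A_{-q}}\Big(\frac K{K+\eta}(y-q)\Big),
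\]
and likewise for $\widetilde B$ with $1-\eta$ in place of $\eta$. Take $\eta=1/2$ and $K$ as in~\eqref{eq:tau}, so that $K/(K+\eta)=\beta$ and $1/(K+\eta)=\gamma$. The change of variables $x=\beta(y-q)$ then turns $y_{n+1}=T(y_n)$ into~\eqref{eq:AAMR}, and the shadows are $J_{\widetilde A}(y_n)$. Note that $\beta\geq1/2$ means $K\geq1/2$.
\end{example}

With each $y\in\Hi$ we associate the points
\[
a:=J_{\widetilde A}(y),\qquad b:=J_{\widetilde B}(2a-y),\qquad d:=a-b,\qquad z:=K(y-a),
\]
so that $T(y)=y-\theta d$, where $\theta:=2\lambda$. When $q=0$, we have
\begin{equation}\label{eq:vw}
v:=z-\eta a\in A(a),\quad w:=Kd-z-(1-\eta)b\in B(b),\quad a+v+w=(K+1-\eta)d.
\end{equation}
The points associated with $y_n:=T^n(y_0)$ carry the index $n$, and $D_n:=\dist^2(y_n,\Fix T)$.

\begin{lemma}\label{lem:normal}
Let $c:=(1-\eta)(q-p)$. The translations $u\mapsto u+c$ and $y\mapsto y-p$ transform $S$ and $T$, respectively, into the operators of a problem with $p=q=0$. For such a problem,
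\[
\Fix S=U:=A(0)\cap(-B(0)),\qquad \Fix T=\tfrac1KU,
\]
and $a=b=0$ at every fixed point of $T$.
\end{lemma}
\begin{proof}
For the first assertion, replace $A$ by $A(\cdot+p)+\eta(p-q)$ and $B$ by $B(\cdot+p)-c$. Assume now that $p=q=0$. If $T(y)=y$, then $a=b$ and $a+v+w=0$ by~\eqref{eq:vw}. Hence $a=J_{A+B}(0)=0$ and $Ky=v=-w\in U$. Similarly, if $S(u)=u$ and $\hat a:=J_A(u)$, then $u-\hat a\in A(\hat a)$ and $-u\in B(\hat a)$, so $\hat a=0$ and $u\in U$. The reverse inclusions follow by substitution.
\end{proof}

From here to the end of Section~\ref{sec:upper}, we assume that $\lambda\in{]0,1[}$ and $K\geq1/2$. The letter $C$ stands for positive constants that \emph{depend only on $\lambda$}, and $\alpha\lesssim\alpha'$ means $\alpha\leq C\alpha'$. We do not try to optimize these constants.

\begin{lemma}\label{lem:energy}
Let $p=q=0$. For every $n\geq0$, the following hold:
\begin{enumerate}
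\item $\|d_n\|^2+\frac1K\|a_n\|^2\lesssim D_n-D_{n+1}$;
\item $\|d_{n+1}-d_n\|^2+\frac1K\|a_{n+1}-a_n\|^2\lesssim\|d_n\|^2-\|d_{n+1}\|^2$;
\item $\|z_n-u\|\leq\|Ky_0-u\|$, for all $u\in U$.
\end{enumerate}
In particular, $\|d_n\|$ is nonincreasing and $(n+1)\|d_n\|^2\lesssim D_0$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference between the points associated with two given $y,y'\in\Hi$. Adding the strong monotonicity inequalities for $y-a\in\widetilde A(a)$ and $d+a-y\in\widetilde B(b)$, we get
\[
\langle\Delta d,\Delta y\rangle-\|\Delta d\|^2\geq\tfrac1K\big(\eta\|\Delta a\|^2+(1-\eta)\|\Delta b\|^2\big).
\]
Therefore,
\[
\|y-y'\|^2-\|T(y)-T(y')\|^2\geq\theta(2-\theta)\|\Delta d\|^2+\tfrac{2\theta}K\big(\eta\|\Delta a\|^2+(1-\eta)\|\Delta b\|^2\big).
\]
As $\|\Delta a\|^2\leq2\|\Delta b\|^2+2\|\Delta d\|^2$ and $1/K\leq2$, the quantity $\|\Delta d\|^2+\frac1K\|\Delta a\|^2$ is at most $C$ times the right-hand side. Take $y=y_n$. The fixed point nearest to $y_n$ as $y'$ gives~(i), and $y'=y_{n+1}$ gives~(ii). Finally, both $T$ and $\Id-J_{\widetilde A}$ are nonexpansive and fix $u/K$, which yields~(iii).
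\end{proof}

\section{The AAMR method as an acceleration of Dykstra's algorithm}\label{sec:upper}

The next notion expresses that a mapping moves the points near $z$ by approximately $-r$.

\begin{definition}
We say that $(z,r,E)\in\Hi\times\Hi\times[0,+\infty[$ is a \emph{test triple} for $S$ if
\begin{equation}\label{eq:test}
\|S(u)-z\|^2\leq\|u-z\|^2-2\langle r,S(u)-z\rangle+E,\quad\text{for all }u\in\Hi.
\end{equation}
\end{definition}

Any two points in the enlarged graphs of $A$ and $B$ provide test triples for Dykstra's operator. It is essential that the errors enter $E$ quadratically.

\begin{proposition}\label{prop:test}
Let $q=0$, $v\in A^{[\epsilon_1]}(a)$, $w\in B^{[\epsilon_2]}(b)$ and $r:=a-b$. For every $z\in\Hi$, the triple $(z,r,E)$ is a test triple for $S$, with
\[
E:=\|a+v-z\|^2+\|w+z-r\|^2+2(\epsilon_1+\epsilon_2).
\]
\end{proposition}
\begin{proof}
Given $u\in\Hi$, let $\hat a:=J_A(u)$, $\hat b:=J_B(\hat a-u)$ and $u^+:=S(u)$. Then $u-\hat a\in A(\hat a)$ and $-u^+\in B(\hat b)$. Put $e:=a+v-z$, $e':=w+z$, $f:=\hat a-a$ and $f':=\hat b-a$. By the definition of the enlargements,
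\[
-(\epsilon_1+\epsilon_2)\leq\langle f,u-z-f-e\rangle-\langle f'+r,u^+-z+e'\rangle.
\]
Since $u-z-f=u^+-z-f'$, we also have
\[
2\langle f,u-z-f\rangle-2\langle f',u^+-z\rangle=\|u-z\|^2-\|u^+-z\|^2-\|f\|^2-\|f'\|^2.
\]
Hence, $\|u^+-z\|^2-\|u-z\|^2+2\langle r,u^+-z\rangle-2(\epsilon_1+\epsilon_2)$ is bounded above by
\[
-\|f\|^2-2\langle f,e\rangle-\|f'\|^2-2\langle f',e'\rangle-2\langle r,e'\rangle\leq\|e\|^2+\|e'\|^2-2\langle r,e'\rangle\leq\|e\|^2+\|e'-r\|^2.\qedhere
\]
\end{proof}

We show next that a sequence which takes long steps along test triples stays close to an orbit of $S$. Recall that $S$ is nonexpansive, by Fact~\ref{fact:resolvent}.

\begin{lemma}\label{lem:track}
The following hold.
\begin{enumerate}
\item If $(z,r,E)$ is a test triple, then $\|S^k(z)-z\|^2\leq4k^2\|r\|^2+2kE$ for all $k\geq0$.
\item Let $h>0$, let $(\zeta_n,r_n,E_n)$ be test triples, and let $Z_{n+1}=Z_n-hr_n$, for $n\geq0$. Set
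\[
\varepsilon_n:=\|Z_n-\zeta_n\|^2+(h+2)^2\|r_n\|^2+(h+2)E_n.
\]
Then, for all $m\geq1$,
\[
\big\|S^{\lceil mh\rceil}(\zeta_0)-Z_m\big\|^2\leq26m\varepsilon_0+6\sum_{n=0}^{m-1}\varepsilon_n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $g:=\max_{i\leq k}\|S^i(z)-z\|$. Summing~\eqref{eq:test} along the orbit of $z$ gives $g^2\leq2k\|r\|g+kE\leq\frac12g^2+2k^2\|r\|^2+kE$.

(ii): As $h$ need not be an integer, we work in continuous time. For $s,t\geq0$, let
\[
u(s):=S^{\lfloor s\rfloor}(\zeta_0),\qquad\bar u(t):=\int_t^{t+1}u(s)\,ds,\qquad\phi(t,z):=\int_t^{t+1}\|u(s)-z\|^2\,ds.
\]
By~(i) and the nonexpansiveness of $S$,
\begin{equation}\label{eq:osc}
\|u(s)-u(s')\|\leq M:=2\sqrt{\varepsilon_0},\quad\text{whenever }|s-s'|\leq h+1.
\end{equation}
Fix $n$, and put $t:=nh$ and $\tilde u:=\frac1h\int_t^{t+h}u(s+1)\,ds$. Integrating~\eqref{eq:test} at $u(s)$ over $s\in[t,t+h]$, we obtain
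\[
\phi(t+h,\zeta_n)-\phi(t,\zeta_n)\leq-2h\langle r_n,\tilde u-\zeta_n\rangle+hE_n.
\]
On the other hand, expanding the squares,
\begin{align*}
\phi(t+h,Z_n)-\phi(t,Z_n)&=\phi(t+h,\zeta_n)-\phi(t,\zeta_n)-2\langle Z_n-\zeta_n,\bar u(t+h)-\bar u(t)\rangle,\\
\phi(t+h,Z_{n+1})-\phi(t+h,Z_n)&=2h\langle r_n,\bar u(t+h)-Z_n\rangle+h^2\|r_n\|^2.
\end{align*}
The points $\bar u(t)$, $\bar u(t+h)$ and $\tilde u$ are means of $u$ over subintervals of $[t,t+h+1]$, so they lie within $M$ of each other. Adding the three relations, we get
\begin{align*}
\phi(t+h,Z_{n+1})-\phi(t,Z_n)&\leq2h\|r_n\|\big(M+\|Z_n-\zeta_n\|\big)+2M\|Z_n-\zeta_n\|+h^2\|r_n\|^2+hE_n\\
&\leq2M^2+3\varepsilon_n.
\end{align*}
Since $\phi(0,Z_0)\leq\varepsilon_0$, it follows that $\phi(mh,Z_m)\leq9m\varepsilon_0+3\sum_{n<m}\varepsilon_n$. To finish, note that $\|u(\lceil mh\rceil)-Z_m\|^2\leq2M^2+2\phi(mh,Z_m)$, by~\eqref{eq:osc}.
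\end{proof}

We now apply this to an orbit of $T$. The obvious test triple, built from $(a_n,v_n)$ and $(b_n,w_n)$, is too poor: by~\eqref{eq:vw}, its error $E$ is at least of order $K^2\|d_n\|^2$. However, $-w_n$ is close to the value that $v$ takes $1/\theta$ iterations later. With this shift, that error is replaced by increments of $a_n$ and $d_n$, which telescope by Lemma~\ref{lem:energy}(ii).

\begin{proposition}[AAMR tracks Dykstra's algorithm]\label{prop:track}
Let $p=q=0$. Set $h:=\theta K$, $j:=\lceil1/\theta\rceil$ and
\[
\omega_n:=\|d_n\|^2-\|d_{n+j}\|^2,\qquad\delta_n:=\|d_n\|^2+\tfrac1K\|a_n\|^2+K^2\omega_n.
\]
Then, for all $n\geq0$ and $m\geq1$,
\[
\frac1{K^2}\big\|S^{\lceil mh\rceil}(z_n)-z_{n+m}\big\|^2\lesssim m\delta_n+\sum_{i=n}^{n+m-1}\delta_i.
\]
\end{proposition}
\begin{proof}
Let $0\leq i\leq j$. Since $\|y_{n+i}-y_n\|\leq j\theta\|d_n\|$, the nonexpansiveness of $J_{\widetilde A}$ and $\Id-J_{\widetilde A}$ gives
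\begin{equation}\label{eq:crude}
\|a_{n+i}-a_n\|\lesssim\|d_n\|\quad\text{and}\quad\|z_{n+i}-z_n\|\lesssim K\|d_n\|,
\end{equation}
while Lemma~\ref{lem:energy}(ii) gives
\begin{equation}\label{eq:fine}
\|d_{n+i}-d_n\|^2\lesssim\omega_n\quad\text{and}\quad\|a_{n+i}-a_n\|^2\lesssim K\omega_n.
\end{equation}
Put $t:=1/(j\theta)\in{]0,1]}$ and
\[
(\bar a_n,\bar v_n,\zeta_n):=(1-t)(a_n,v_n,z_n)+t(a_{n+j},v_{n+j},z_{n+j}).
\]
By Fact~\ref{fact:transport}, \eqref{eq:vw} and~\eqref{eq:crude}, we have $\bar v_n\in A^{[\epsilon]}(\bar a_n)$ with
\[
\epsilon\leq\langle a_{n+j}-a_n,v_{n+j}-v_n\rangle\leq\langle a_{n+j}-a_n,z_{n+j}-z_n\rangle\lesssim K\|d_n\|^2.
\]
Proposition~\ref{prop:test}, applied to $(\bar a_n,\bar v_n)$ and $(b_n,w_n)$, yields a test triple $(\zeta_n,r_n,E_n)$ with
\[
r_n=\bar a_n-b_n=d_n+t(a_{n+j}-a_n),\qquad\|r_n\|\lesssim\|d_n\|.
\]
To estimate $E_n$, observe that $t(y_{n+j}-y_n)=-\frac1j\sum_{i=0}^{j-1}d_{n+i}$. Thus, by~\eqref{eq:vw},
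\begin{align*}
\bar a_n+\bar v_n-\zeta_n&=(1-\eta)\bar a_n,\\
w_n+\zeta_n&=\frac Kj\sum_{i=0}^{j-1}(d_n-d_{n+i})-Kt(a_{n+j}-a_n)-(1-\eta)b_n.
\end{align*}
We have $\|\bar a_n\|+\|b_n\|\lesssim\|a_n\|+\|d_n\|$. Using~\eqref{eq:fine} for the remaining terms, and $K\geq1/2$, we arrive at
\[
E_n\lesssim\|a_n\|^2+K\|d_n\|^2+K^3\omega_n=K\delta_n.
\]

Now define $Z_n:=K\big(y_n-\frac1j\sum_{i=0}^{j-1}a_{n+i}\big)$. Then
\[
Z_{n+1}-Z_n=-K\theta d_n-\tfrac Kj(a_{n+j}-a_n)=-hr_n,
\]
and~\eqref{eq:crude} shows that
\begin{equation}\label{eq:near}
\|Z_n-z_n\|+\|\zeta_n-z_n\|\lesssim K\|d_n\|.
\end{equation}
As $h+2\lesssim K$, the numbers in Lemma~\ref{lem:track}(ii) satisfy $\varepsilon_n\lesssim K^2\delta_n$. That lemma, applied from the index $n$ on, gives the claimed bound for $S^{\lceil mh\rceil}(\zeta_n)-Z_{n+m}$. By~\eqref{eq:near} and the nonexpansiveness of $S$, replacing $\zeta_n$ by $z_n$ and $Z_{n+m}$ by $z_{n+m}$ changes this vector by at most $CK\|d_n\|\leq CK\sqrt{\delta_n}$.
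\end{proof}

Our main theorem follows by averaging this estimate over the starting index.

\begin{theorem}[Two-thirds law]\label{th:main}
Let $A,B:\Hi\tto\Hi$ be maximally monotone, let $q\in\ran(\Id+A+B)$ and $p:=J_{A+B}(q)$. Let $\lambda\in{]0,1[}$, $\eta\in[0,1]$ and $K\geq1/2$. Fix an integer $N\geq1$, a radius $R\in{]0,+\infty]}$ and $u^\star\in\Fix S$, and put
\[
y^\star:=p+\tfrac1K\big(u^\star+(1-\eta)(q-p)\big)\in\Fix T.
\]
There is a constant $C$, depending only on $\lambda$, for which the following hold.
\begin{enumerate}
\item If $S$ halves in $N$ steps on $\Ball(u^\star,R)$, then $T$ halves in $n$ steps on $\Ball(y^\star,R/K)$, for every $n\geq C\tau(K,N)$.
\item Let $R<+\infty$ and $0<\epsilon\leq R/2$. If $\dist(S^N(u),\Fix S)\leq\epsilon$ for all $u\in\Ball(u^\star,R)$, then
\[
\|a_n-p\|\leq\dist(y_n,\Fix T)\leq2\epsilon/K,
\]
for all $y_0\in\Ball(y^\star,R/K)$ and $n\geq C\tau(K,N)\log(R/\epsilon)$.
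\end{enumerate}
For $K=N^{1/3}$, one has $\tau(K,N)\leq3N^{2/3}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:normal}, we may assume that $p=q=0$. Write $\tau:=\tau(K,N)$, let $m:=\lceil2N/h\rceil$ and $\Gamma:=\sup_i\dist(S^{2N}(z_i),U)$. Since $y_{i+m}=a_{i+m}+z_{i+m}/K$ and $\lceil mh\rceil\geq2N$, we have
\[
\sqrt{D_{i+m}}\leq\frac\Gamma K+\|a_{i+m}\|+\frac1K\big\|S^{\lceil mh\rceil}(z_i)-z_{i+m}\big\|.
\]
Square this inequality, apply Proposition~\ref{prop:track}, and sum over $i=n,\ldots,2n-1$. As $D_i$ is nonincreasing, we obtain
\[
nD_{2n+m}\leq\frac{3n\Gamma^2}{K^2}+3\sum_{i\geq0}\|a_i\|^2+Cm\sum_{i\geq n}\delta_i.
\]
By Lemma~\ref{lem:energy}, the first sum is $\lesssim KD_0$, and
\[
\sum_{i\geq n}\delta_i\lesssim D_0+jK^2\|d_n\|^2\lesssim\Big(1+\frac{K^2}n\Big)D_0.
\]
Consequently,
\[
D_{2n+m}\leq\frac{3\Gamma^2}{K^2}+C\Big(\frac{K+m}n+\frac{mK^2}{n^2}\Big)D_0.
\]
From $m\lesssim1+N/K$ we get $K+m\lesssim\tau$ and $mK^2\lesssim K^2+KN\leq\tau^2$. Taking $n$ to be a large enough multiple of $\lceil\tau\rceil$, we find an integer $n_0\lesssim\tau$, independent of $y_0$, such that
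\begin{equation}\label{eq:block}
D_{n_0}\leq\frac{3\Gamma^2}{K^2}+\frac1{16}D_0.
\end{equation}

Let $y_0\in\Ball(y^\star,R/K)$. By Lemma~\ref{lem:energy}(iii), every $z_i$ belongs to $\Ball(u^\star,R)$ and satisfies $\dist(z_i,U)\leq K\sqrt{D_0}$. Under the assumption of~(i), this gives $\Gamma\leq\frac14K\sqrt{D_0}$, so $D_{n_0}\leq\frac14D_0$, as required.

Under the assumption of~(ii), we have $\Gamma\leq\epsilon$. The ball $\Ball(y^\star,R/K)$ is invariant under $T$, so~\eqref{eq:block} can be iterated, which yields
\[
K^2D_{kn_0}\leq\tfrac{16}5\epsilon^2+16^{-k}R^2\leq4\epsilon^2,\quad\text{for }k:=\lceil\log_2(R/\epsilon)\rceil.
\]
The bound on the shadow holds because $J_{\widetilde A}$ is nonexpansive and maps $\Fix T$ to $p$.
\end{proof}

\begin{remark}
In finite dimensions, the assumption of~(ii) always holds for some $N$. Indeed, $S$ is averaged, so $\dist(S^k(\cdot),\Fix S)$ decreases to zero pointwise, and hence uniformly on balls by Dini's theorem. The best $K$ depends on $N$, which is seldom known, but $\tau(K,N)/N$ is small throughout the range $1\ll K\ll N$.
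\end{remark}

\begin{remark}[Starting point]
If $R=+\infty$, any $y_0$ is allowed. If $R$ is finite, an admissible $y_0$ is obtained from any $u_0\in\Ball(u^\star,R/2)$ with $\lceil K^2\rceil$ steps of~\eqref{eq:Dykstra}. For $K=N^{1/3}$, this does not alter the order of the total cost. Indeed, firm nonexpansiveness gives
\[
\|u_{k+1}-u^\star\|^2\leq\|u_k-u^\star\|^2-\|J_A(q+u_k)-p\|^2,
\]
so the mean $\tilde a$ of the first $\lceil K^2\rceil$ shadows satisfies $\|\tilde a-p\|\leq R/(2K)$. Since $|1-(1-\eta)/K|\leq1$, the point $y_0:=\tilde a+\frac1K(u_0+(1-\eta)(q-\tilde a))$ lies in $\Ball(y^\star,R/K)$.
\end{remark}

\subsection{Restarting from the mean}

Restarting from the mean of the iterates is a known way to speed up primal-dual methods for linear programming~\cite{AHLL23}. Here it removes the term $\sqrt{KN}$, for arbitrary operators.

\begin{theorem}[Restarted AAMR]\label{th:restart}
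In the setting of Theorem~\ref{th:main}, suppose that $S$ halves in $N$ steps on $\Ball(u^\star,R)$. There is a constant $C$, depending only on $\lambda$, such that for all $y_0\in\Ball(y^\star,R/K)$ and $n\geq C(K+N/K)$, the mean $\bar y:=\frac1n\sum_{i=0}^{n-1}y_i$ belongs to $\Ball(y^\star,R/K)$ and
\[
\dist(\bar y,\Fix T)\leq\tfrac12\dist(y_0,\Fix T).
\]
In particular, for $K=\sqrt N$, each halving costs $O(\sqrt N)$ iterations.
\end{theorem}
\begin{proof}
The ball is convex and invariant, so it contains $\bar y$. Assume that $p=q=0$ and $n\geq K+N/K$, and let bars denote means over $0\leq i<n$. All the $y_i$ lie in a ball of radius $\sqrt{D_0}$, and $\theta n\bar d=y_0-y_n$. Together with Lemma~\ref{lem:energy}(i), this gives
\begin{equation}\label{eq:means}
\|\bar d\|^2\lesssim D_0/n^2\quad\text{and}\quad\|\bar a\|^2\lesssim KD_0/n.
\end{equation}
By Fact~\ref{fact:transport} and~\eqref{eq:vw}, we have $\bar v\in A^{[\epsilon_1]}(\bar a)$ and $\bar w\in B^{[\epsilon_2]}(\bar b)$, with
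\[
\epsilon_1+\epsilon_2\leq\frac Kn\sum_{i=0}^{n-1}\big(\langle d_i,y_i-\bar y\rangle-\|d_i-\bar d\|^2\big)\leq K\Big(\frac{\|y_0-\bar y\|^2}{2\theta n}+\|\bar d\|^2\Big)\lesssim\frac{KD_0}n.
\]
In the second inequality we used $2\theta\langle d_i,y_i-\bar y\rangle=\|y_i-\bar y\|^2-\|y_{i+1}-\bar y\|^2+\theta^2\|d_i\|^2$ and $\theta\leq2$.

Let $\zeta:=-\bar w$. By Proposition~\ref{prop:test} and the last identity in~\eqref{eq:vw}, $(\zeta,\bar d,E)$ is a test triple with $E\lesssim K^2\|\bar d\|^2+KD_0/n\lesssim KD_0/n$. Then Lemma~\ref{lem:track}(i) yields
\[
\frac1{K^2}\|S^{2N}(\zeta)-\zeta\|^2\lesssim\Big(\frac{N^2}{K^2n^2}+\frac N{Kn}\Big)D_0\lesssim\frac N{Kn}D_0.
\]
Moreover, $\|\zeta-\bar z\|=\|K\bar d-(1-\eta)\bar b\|\lesssim K(\|\bar d\|+\|\bar a\|)$. By Lemma~\ref{lem:energy}(iii), $\bar z\in\Ball(u^\star,R)$ and $\dist(\bar z,U)\leq K\sqrt{D_0}$. Since $\bar y=\bar a+\bar z/K$, we conclude from~\eqref{eq:means} that
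\begin{align*}
\dist(\bar y,\Fix T)&\leq\|\bar a\|+\tfrac1K\big(2\|\zeta-\bar z\|+\|S^{2N}(\zeta)-\zeta\|+\dist(S^{2N}(\bar z),U)\big)\\
&\leq\Big(\tfrac14+C\sqrt{(K+N/K)/n}\Big)\sqrt{D_0},
\end{align*}
and the result follows.
\end{proof}

\section{Optimality of the exponents}\label{sec:lower}

We now show that the exponent $2/3$ cannot be improved, either by tuning AAMR or by passing to another method of the same shape. The following class adapts to problem~\eqref{eq:problem} the frugal splittings without lifting studied by Ryu~\cite{R20}.

\begin{definition}
A \emph{scheme without lifting} is given by numbers $\gamma_1,\gamma_2>0$ and $c_1,\ldots,c_9\in\mathbb R$. It assigns to each problem~\eqref{eq:problem} on $\Hi$ the mapping $F(y):=c_4y+c_5a+c_6b+c_9q$, where
\[
a:=J_{\gamma_1A}(c_1y+c_7q)\quad\text{and}\quad b:=J_{\gamma_2B}(c_2y+c_3a+c_8q),
\]
or the same with $A$ and $B$ exchanged. For every problem, $F$ is required to have a fixed point, and to satisfy $a=b=p$ at each of its fixed points.
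\end{definition}

\begin{lemma}\label{lem:schemes}
Let $\Hi\neq\{0\}$ and $q=0$. After rescaling $y$, a scheme without lifting that evaluates $A$ first has the form $F=\Id-\vartheta G$, where $\vartheta\neq0$ and
\[
G(y):=a-b,\qquad a=J_{\gamma_1A}(y),\qquad b=J_{\gamma_2B}\Big(a-\gamma_2a-\frac{\gamma_2}{\gamma_1}(y-a)\Big).
\]
\end{lemma}
\begin{proof}
For any $p,v\in\Hi$, the constant operators $A\equiv v$ and $B\equiv-p-v$ satisfy $J_{A+B}(0)=p$. Hence, there is some $y$ with
\[
c_1y=p+\gamma_1v,\qquad c_2y+c_3p=p-\gamma_2(p+v),\qquad(1-c_4)y=(c_5+c_6)p.
\]
The first equation forces $c_1\neq0$, and we rescale so that $c_1=1$. As $p$ and $v$ are arbitrary, the others give $c_2=-\gamma_2/\gamma_1$, $c_3=1-\gamma_2-c_2$, $c_4=1$ and $c_6=-c_5=:\vartheta$. If $\vartheta$ were zero, every $y$ would be fixed, although $a=y$ when $A=B=0$.
\end{proof}

Dykstra's algorithm corresponds to $\gamma_1=\gamma_2=\vartheta=1$, and the operator $T$ to
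\begin{equation}\label{eq:Tparam}
\gamma_1=\frac1{K+\eta},\qquad\gamma_2=\frac1{K+1-\eta},\qquad\vartheta=\frac{2\lambda K}{K+\eta}\leq2.
\end{equation}
The problem on which all these schemes are slow is obtained from two lines at a small angle, by replacing one of the normal cones with a skew operator.

\begin{example}\label{ex:hard}
Let $N\geq16$, $s:=2/N$ and $\varphi:=\arctan\sqrt s$. We regard complex Hilbert spaces as real ones, with inner product $\Re\langle\cdot,\cdot\rangle$. In $\C^2$, let $P$ be the projector onto $\C(\cos\varphi,\sin\varphi)$ and let $Q:=\Id-P$. For $\rho\in\mathbb Q$, consider the \emph{block}
\[
A_\rho:=\diag(\mathrm i\rho,0),\qquad B_\rho:=N_{\ran Q},
\]
where $N_X$ denotes the normal cone to $X$. Let $(A,B)$ be the Hilbert direct sum of all the pairs $(A_\rho,B_\rho)$, all the pairs $(B_\rho,A_\rho)$, and the three pairs $(0,N_{\{0\}})$, $(0,0)$ and $(N_{\{0\}},0)$ on $\C$. Let $q:=0$.

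Resolvents act blockwise, so $A$ and $B$ are maximally monotone, and $p=0$. The operator $S=(J_B-\Id)(J_A-\Id)$ vanishes on the last three blocks. On the others, it is the product of $P$ and $\diag(1,0)$, in some order, times a scalar of modulus at most one. Thus,
\[
\|S^N\|\leq\cos^N\varphi=(1+s)^{-N/2}\leq\tfrac12.
\]
In other words, $\Fix S=\{0\}$ and $S$ halves in $N$ steps on the whole space.
\end{example}

\begin{theorem}[Lower bounds]\label{th:lower}
For the problem in Example~\ref{ex:hard}, the following hold.
\begin{enumerate}
\item If a scheme without lifting halves in $n$ steps on a neighborhood of $0$, then $n\geq N^{2/3}/40$.
\item Let $K\geq1/2$, $\eta\in[0,1]$ and $\lambda\in{]0,1]}$. If $T$ halves in $n$ steps on a neighborhood of $0$, then $n\geq\tau(K,N)/2304$.
\end{enumerate}
\end{theorem}
\begin{proof}
The example is symmetric in $A$ and $B$, so we may take $F=\Id-\vartheta G$ as in Lemma~\ref{lem:schemes}. The operator $G$ is bounded and complex linear. At a fixed point $y$ we have $a=b=0$, and thus $y/\gamma_1\in U=\{0\}$. The assumption therefore means that $\|F^n\|\leq1/2$.

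On the three scalar blocks, $G$ equals $1$, $\gamma_2$ and $\nu_0:=\gamma_2/\gamma_1$, respectively. This forces
\[
0<\vartheta<2/\Lambda,\quad\text{where }\Lambda:=\max\{1,\gamma_2,\nu_0\}.
\]
If $g$ is in the spectrum of $G$ and $x>0$, then $\|F^n\|\geq|1-\vartheta g|^n$ and Bernoulli's inequality give
\begin{equation}\label{eq:bern}
\vartheta\Re g\leq x\quad\Longrightarrow\quad n\geq\frac1{2x}.
\end{equation}

Let us locate the spectrum. On the block $(A_\rho,B_\rho)$, we have
\[
G=P\diag(\mu,1)+Q\diag(\nu,\gamma_2),\quad\text{with }\mu:=\frac1{1+\mathrm i\gamma_1\rho}\text{ and }\nu:=\gamma_2\mu+\nu_0(1-\mu).
\]
Multiplying $G-g\Id$ on the left by the rotation of angle $-\varphi$, we see that the eigenvalues are the roots of
\[
\pi(g):=\frac1{\cos^2\varphi}\det\begin{pmatrix}(\mu-g)\cos\varphi&(1-g)\sin\varphi\\-(\nu-g)\sin\varphi&(\gamma_2-g)\cos\varphi\end{pmatrix}=(g-\mu)(g-\gamma_2)+s(g-1)(g-\nu).
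\]
The values of $\mu$ are dense in the circle $\{\mu:\Re\mu=|\mu|^2\}$. Being closed, the spectrum of $G$ contains the roots of $\pi$ for every $\mu$ on this circle.

For such $\mu$, the numbers $\mu$ and $1-\mu$ are orthogonal in the plane and $|\mu|^2+|1-\mu|^2=1$. Hence $|\mu-\nu|=|(1-\gamma_2)\mu-\nu_0(1-\mu)|\leq\Lambda$, and then
\[
|\pi(\mu)|\leq s\Lambda\quad\text{and}\quad|\pi'(\mu)|\geq|\mu-\gamma_2|-2s\Lambda.
\]
Let $g$ be a root nearest to $\mu$. Factoring $\pi$ shows that $|g-\mu|\,|\pi'(\mu)|\leq2|\pi(\mu)|$ and $|g-\mu|^2\leq|\pi(\mu)|$. Using the first inequality when $4s\Lambda\leq t$, and the second one otherwise, we deduce
\begin{equation}\label{eq:root}
|g-\mu|\leq\frac{4s\Lambda}t,\quad\text{whenever }0<t\leq\min\{1,|\mu-\gamma_2|\}.
\end{equation}
For $t\in{]0,1/2]}$, let $\mu_t$ be the point of the circle with $\Im\mu_t=t$ and $\Re\mu_t\leq1/2$. It satisfies $|\mu_t|^2=\Re\mu_t\leq2t^2$ and $|\mu_t-\gamma_2|\geq t$.

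(i): Take $t:=s^{1/3}\leq1/2$ and $\mu:=\mu_t$. By~\eqref{eq:root}, $\Re g\leq6\Lambda s^{2/3}$. Thus $\vartheta\Re g\leq12s^{2/3}\leq20N^{-2/3}$, and~\eqref{eq:bern} applies.

(ii): By~\eqref{eq:Tparam}, we now have $\Lambda\leq3$ and $\frac1{3K}\leq\gamma_2\leq\frac1K$. Let $\tau':=\max\{K,N/K,\sqrt{KN}\}$, so that $\tau(K,N)\leq3\tau'$. In view of~\eqref{eq:bern}, it is enough to find a spectral value with $\Re g\leq192/\tau'$.

If $K\geq N$, then $\tau'=K$, and we take $g=\gamma_2$. If $K\leq N^{1/3}$, then $\tau'=N/K$, and~\eqref{eq:root} with $\mu=0$ and $t=1/(3K)$ gives $|g|\leq72K/N$.

In the remaining case, $\tau'=\sqrt{KN}\leq N$. We may assume that $\tau'\geq192$, since otherwise $g=1$ will do. Let $t:=\sqrt{48/\tau'}\leq1/2$ and $\mu:=\mu_t$. As $t^2\geq24s$, inequality~\eqref{eq:root} gives $|g-\mu|\leq t/2$. Consequently, $|\gamma_2-g|\geq\Im g\geq t/2$ and $|g|\leq2t\leq1$. Also $|\nu-\nu_0|\leq3|\mu|\leq\frac92t$, so
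\[
|(1-g)(\nu-g)-\nu_0|=|(1-g)(\nu-\nu_0-g)-\nu_0g|\leq19t.
\]
There is nothing to prove if $\Re g<0$. Otherwise, $\Re\frac1{\gamma_2-g}\leq\frac4{Kt^2}$. Writing $\pi(g)=0$ as
\[
g=\mu+s\,\frac{(1-g)(\nu-g)}{\gamma_2-g},
\]
we conclude that
\[
\Re g\leq2t^2+\frac{12s}{Kt^2}+38s\leq\frac{96+\frac12+76}{\tau'}\leq\frac{192}{\tau'}.\qedhere
\]
\end{proof}

\begin{remark}
By Theorems~\ref{th:main} and~\ref{th:lower}, for fixed $\lambda\in{]0,1[}$ the worst-case number of AAMR iterations has the exact order $\tau(K,N)$, for all $\beta\in[1/2,1[$. The choice $1-\beta\approx N^{-1/2}$, which is the best one for two subspaces, gives $N^{3/4}$, whereas the minimax choice is $1-\beta\approx N^{-1/3}$. The operators in Example~\ref{ex:hard} are not subdifferentials, so these lower bounds say nothing about that subclass.
\end{remark}

\begin{remark}
The exponent $1/2$ in Theorem~\ref{th:restart} cannot be reduced by using more memory, as the usual chain construction shows (cf.~\cite[Section~2.1]{N04}). Let $N\geq3$ and $\varrho:=1-\sqrt{2/N}$. In $\ell^2$, let $X$ and $Y$ be the subspaces defined by $x_{i+1}=\varrho x_i$ for all odd $i$ and for all even $i$, respectively. Take $A=N_X$, $B=N_Y$ and $q=(1,0,0,\ldots)$. The unit normals to two of these constraints have inner product of modulus $\varrho/(1+\varrho^2)$ if the constraints are consecutive, and are orthogonal otherwise. Hence the linear part $P_{Y^\perp}P_{X^\perp}$ of $S$ has norm at most $2\varrho/(1+\varrho^2)\leq1-1/N$, and $S$ halves in $N$ steps. Now, $p$ is a nonzero multiple of $(\varrho^i)_{i\geq1}$, while any vector built from $q$ by linear combinations and $k$ resolvent evaluations is supported on the first $k+1$ coordinates. Its distance to $p$ is then at least $\varrho^{k+1}\|p\|$.
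\end{remark}

\section{Parallel splitting and the Douglas--Rachford algorithm}\label{sec:other}

\subsection{The resolvent of a finite sum}

Let $A_1,\ldots,A_\ell:\Hi\tto\Hi$ be maximally monotone, and let $q\in\ran(\Id+\sum_iA_i)$. In $\Hi^\ell$, consider the diagonal $\bs D$, the operator $\bs B:=\ell A_1\times\cdots\times\ell A_\ell$ and the point $\bs q:=(q,\ldots,q)$. By~\cite[Proposition~4.1]{AC19}, every component of $J_{N_{\bs D}+\bs B}(\bs q)$ equals $J_{\sum_iA_i}(q)$. For the data $(N_{\bs D},\bs B,\bs q)$, iteration~\eqref{eq:Dykstra} reads
\begin{equation}\label{eq:parDyk}
p_k:=q+\frac1\ell\sum_{i=1}^\ell u_{i,k},\qquad u_{i,k+1}:=u_{i,k}-p_k+J_{\ell A_i}(p_k-u_{i,k}),
\end{equation}
which is the parallel Dykstra-like algorithm of Combettes~\cite{C09} with equal weights. Both parallel versions of AAMR accelerate it.

\begin{corollary}[Parallel AAMR]
Suppose that~\eqref{eq:parDyk} halves in $N$ steps on $\Hi^\ell$. Let $\lambda\in{]0,1[}$ and $K:=N^{1/3}$. Then each of the following algorithms, with constant relaxation $\lambda$, halves in at most $CN^{2/3}$ steps on $\Hi^\ell$, where $C$ depends only on $\lambda$:
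\begin{enumerate}
\item the algorithm in~\cite[Theorem~4.1]{AC19}, with $\beta=2K/(2K+1)$ and $\gamma=2\ell(1-\beta)$;
\item the algorithm in~\cite[Theorem~4.2]{AC19}, with $\beta=K/(K+1)$ and $\gamma=\ell(1-\beta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
These algorithms iterate
\[
(1-\lambda)\Id+\lambda\big(2\beta J_{\frac\gamma\ell\bs B_{-\bs q}}-\Id\big)(2\beta'P_{\bs D}-\Id),
\]
with $\beta'=\beta$ and $\beta'=1$, respectively. As in Example~\ref{ex:AAMR}, the change of variables $\bs x=\beta(\bs y-\bs q)$ identifies them with $T$ for $\eta=1/2$ and $\eta=0$. Apply Theorem~\ref{th:main}(i) with $R=+\infty$.
\end{proof}

\subsection{Douglas--Rachford versus forward--backward splitting}

Dykstra's algorithm is a forward--backward iteration on the dual problem, and every inclusion with a cocoercive term arises as such a dual. Our results thus compare the two classical splitting methods.

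\begin{corollary}[Douglas--Rachford splitting]\label{cor:DR}
Let $\cA:\Hi\to\Hi$ be $\frac1L$-cocoercive and let $\cB:\Hi\tto\Hi$ be maximally monotone, with $\zer(\cA+\cB)\neq\emptyset$. For $\lambda\in{]0,1[}$ and $\gamma>0$, set $T_\gamma:=(1-\lambda)\Id+\lambda R_{\gamma\cB}R_{\gamma\cA}$. There is a constant $C$, depending only on $\lambda$, for which the following hold.
\begin{enumerate}
\item If the forward--backward operator $J_{\cB/L}(\Id-\cA/L)$ halves in $N$ steps on $\Hi$ and $\gamma L\geq1/2$, then $T_\gamma$ halves in at most $C\tau(\gamma L,N)$ steps on $\Hi$.
\item If $\cA+\cB$ is $\frac L\kappa$-strongly monotone, with $\kappa\geq1$, and $\gamma=\kappa^{1/3}/L$, then $T_\gamma$ halves in at most $C\kappa^{2/3}$ steps on $\Hi$.
\item For every $\kappa\geq16$, there are operators on $\ell^2$ as in~(ii) for which no choice of $\gamma$ and $\lambda$ makes $T_\gamma$ halve in fewer than $\lfloor\kappa\rfloor^{2/3}/40$ steps.
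\end{enumerate}
\end{corollary}
\begin{proof}
By scaling, we may assume that $L=1$.

(i): The operators $A:=\cA^{-1}-\Id$ and $B:=-\cB^{-1}(-\,\cdot)$ are maximally monotone, and $J_A=\cA$. For $q=0$, one has $S=J_\cB(\Id-\cA)$, whose fixed points provide a solution of~\eqref{eq:problem}. Take $\eta=1$ and $K=\gamma$. Relations~\eqref{eq:vw} say that $a=\cA(z)$ and $-b\in\cB(-w)$, that is,
\[
z=J_{K\cA}(Ky)\quad\text{and}\quad-w=J_{K\cB}(2z-Ky).
\]
Since $z+w=Kd$, we get $T_\gamma(Ky)=KT(y)$. The claim follows from Theorem~\ref{th:main}(i).

(ii): It suffices to show that $S$ halves in $O(\kappa)$ steps. After a translation, and after moving a constant from $\cA$ to $\cB$, we may assume that $\cA(0)=0\in\cB(0)$. Given $u\in\Hi$, write $u^+:=S(u)=u-f-g$, with $f:=\cA(u)$ and $g\in\cB(u^+)$. As $\|f\|^2\leq\langle f,u\rangle$, we have
\[
\Delta:=\|u\|^2-\|u^+\|^2\geq\langle f,u\rangle+2\langle g,u^+\rangle+\|g\|^2,
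\]
where the three terms are nonnegative. Let $x:=J_\cB(u^+/2)$, $g':=u^+/2-x\in\cB(x)$ and $f':=\cA(x)$. Since $u^+-x=x+2g'=u^+/2+g'$, the monotonicity of $\cB$ gives $\langle g',x+2g'\rangle\leq\langle g,u^+/2+g'\rangle$. Hence,
\[
\langle g',x\rangle+\|g'\|^2\leq\tfrac12\langle g,u^+\rangle+\tfrac14\|g\|^2\leq\tfrac14\Delta,
\]
with $\langle g',x\rangle\geq0$. Thus $\xi:=u-2x=f+g+2g'$ satisfies $\|\xi\|\leq3\sqrt\Delta$. Next, since $u-x=x+\xi=(u+\xi)/2$, the monotonicity of $\cA$ gives
\[
\langle f',x+\xi\rangle\leq\tfrac12\langle f,u+\xi\rangle\leq2\Delta.
\]
By cocoercivity, $|\langle f',\xi\rangle|\leq\frac12\langle f',x\rangle+\frac92\Delta$, so $\langle f',x\rangle\leq13\Delta$. Strong monotonicity now yields $\|x\|^2\leq\kappa\langle f'+g',x\rangle\leq14\kappa\Delta$, and therefore $\|u\|\leq2\|x\|+\|\xi\|\leq11\sqrt{\kappa\Delta}$. This proves that $\|S(u)\|^2\leq\big(1-\frac1{121\kappa}\big)\|u\|^2$.

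(iii): Take Example~\ref{ex:hard} with $N=\lfloor\kappa\rfloor$, whose space is isometric to $\ell^2$, and let $\cA:=J_A$ and $\cB:=-B^{-1}(-\,\cdot)$. On the blocks $(A_\rho,B_\rho)$, we have $\dom\cB=\ran P$ and $\cA=\diag(\frac1{1+\mathrm i\rho},1)$. On the blocks $(B_\rho,A_\rho)$, we have $\dom\cB\subseteq\C\times\{0\}$ and $\cA=Q$. On the scalar blocks, either $\cA=\Id$ or $\dom\cB=\{0\}$. In all cases,
\[
\Re\langle\cA(u),u\rangle\geq\sin^2\varphi\,\|u\|^2=\tfrac2{N+2}\|u\|^2\geq\tfrac1\kappa\|u\|^2,\quad\text{for all }u\in\dom\cB.
\]
By linearity, $\cA+\cB$ is $\frac1\kappa$-strongly monotone. The identity $T_\gamma(Ky)=KT(y)$ holds for every $K=\gamma>0$, and $T$ is a scheme without lifting, so Theorem~\ref{th:lower}(i) completes the proof.
\end{proof}

\end{document}
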